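\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand\sem[1]{\llbracket #1 \rrbracket}
\newcommand\dom{\mathrm{dom}}
\newcommand\opt{\mathrm{opt}}
\newcommand\tok{\mathrm{tok}}
\newcommand\Up{\mathit{Up}}
\newcommand\Aup{\mathcal A_{\Up}}
\newcommand\cM{\mathcal M}
\newcommand\cH{\mathcal H}
\newcommand\cB{\mathcal B}
\newcommand\cK{\mathcal K}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cE{\mathcal E}
\newcommand\cY{\mathcal Y}
\newcommand\cZ{\mathcal Z}
\newcommand\eps{\varepsilon}
\newcommand\ta{\mathtt a}
\newcommand\tb{\mathtt b}
\newcommand\tc{\mathtt c}
\newcommand\td{\mathtt d}
\newcommand\te{\mathtt e}

\title{The Price of Minimal Conjectures in Learning Transducers with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
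\institute{}

\begin{document}
\maketitle

\begin{abstract}
In graybox learning of subsequential transducers, the student knows a regular upper bound on the domain, and looks for a smallest transducer that is correct within this bound. Say that this transducer has $n$ states. We ask whether an efficient student must at some point conjecture more than $n$ states, and how many more. For every fixed upper bound and every $\eta>0$, we learn an $n$-state transducer with polynomially many membership and equivalence queries, using conjectures of at most $(1+\eta)n$ states. The degree of the polynomial is $O(1/\eta)$. This is optimal for an upper bound with three states, so $o(n)$ additional states are not enough. With no additional state, $2^{\Omega(n)}$ queries are necessary already for an upper bound with two states. In particular, the algorithm of Berthon, Boiret, P\'erez and Raskin needs exponentially many membership queries.
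\end{abstract}

\section{Introduction}

In Angluin's model of active learning~\cite{angluin87}, a student identifies an unknown machine by asking for its behaviour on chosen words and by submitting conjectures to a teacher. The algorithm $L^*$ needs polynomially many queries, and it never conjectures an automaton larger than the target. Its extension to subsequential transducers~\cite{vilar} has the same two properties.

Berthon, Boiret, P\'erez and Raskin~\cite{bbpr} give the student a regular language $\Up$ that contains the domain of the target. A conjecture then only has to be right on $\Up$. If $\Up$ has $m$ states, a smallest correct transducer may have $n$ states where the canonical one has $mn$. Their algorithm always conjectures a smallest transducer compatible with its observations, and needs at most $n$ equivalence queries. They leave the number of membership queries open. One can instead learn the canonical transducer and compress it at the end. This takes polynomially many queries, but the conjectures can be $m$ times too large.

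We ask whether both properties of $L^*$ can be kept. \emph{Must an efficient student overshoot the size of the transducer it is looking for, and if so by how much?} Size matters before the last step too: conjectures are what a user has to inspect, and what remains when learning is interrupted.

\subsubsection*{Related work.}
Minimal conjectures are the usual choice when part of the target is irrelevant or hidden. They are used for compositions of Mealy machines~\cite{abel}, and for automata with a teacher who may answer ``don't care''~\cite{grinchtein,leucker,moeller,laumen}. For the most recent of these algorithms, Laumen, Snel and Vaandrager~\cite{laumen} prove a bound of $2^{O(n\log n)}$ queries over a fixed alphabet and note that they have no polynomial bound. The polynomial bounds we know of for such algorithms come from learning a canonical object, as in~\cite{chen,kruger}. We know of no earlier result on conjectures between the minimal and the canonical size.

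Conformance testing under input restrictions is studied in~\cite{petrenko,larrauri}. These test suites extend the W-method~\cite{chow}. They detect every faulty machine of a given size, and can be exponentially large. Our tests have a weaker purpose: a faulty machine may pass them, provided it can be repaired with few new states.

The link between restricted conjectures and small certificates of non-representability is classical~\cite{angluin90,hegedus,hprw}, and our adversary is the standard one from that theory. What is new here is the construction of certificates, and of functions that have no small ones. For DNF formulas, a tradeoff between the number and the size of equivalence queries appears in~\cite{hkss}.

\subsubsection*{Contributions.}
We show that a linear overshoot is necessary and that any linear overshoot is sufficient.

For every fixed $\Up$, conjectures with $(1+\eta)n$ states allow a polynomial number of queries, of degree $O(1/\eta)$. The final answer is exactly minimal (Theorem~\ref{thm:upper}). The main step is a repair property: a transducer that passes polynomially many tests can be made correct by adding a small fraction of states (Proposition~\ref{prop:repair}). Most of the difficulty comes from the outputs, which a small transducer may have to delay in order to share states.

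The degree $\Theta(1/\eta)$ is optimal for a three-state upper bound, even for automata (Theorem~\ref{thm:three}). Without overshoot, a two-state upper bound already forces exponentially many queries (Theorem~\ref{thm:two}). For automata, two-state upper bounds are harmless (Proposition~\ref{prop:twodfa}), so this last effect is due to the outputs. Our lower bounds are unconditional. They show that the algorithms of~\cite{bbpr} and~\cite{laumen} are exponential in the worst case, however their membership queries are chosen.

\section{Preliminaries}

We fix non-empty finite alphabets $\Sigma$ and $\Gamma$. A \emph{(subsequential) transducer} $\cM$ is a partial deterministic automaton over $\Sigma$ with an initial output, an output on each transition, and an output on each final state, all in $\Gamma^*$. The word $\sem\cM(u)$ is the concatenation of the outputs along the accepting run on $u$. If there is no such run, then $\sem\cM(u)=\bot$, and we set $w\bot=\bot$. We write $\sem{\cM^q}$ for the function computed from the state $q$, without initial output. The number of states is $|\cM|\geq 1$, and $\|\cM\|$ is $1+|\cM|$ plus the total length of the outputs. An \emph{automaton} is a transducer whose outputs are all empty.

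\paragraph{Side information.}
The upper bound $\Up$ is given by a trim partial DFA $\Aup$ with $m$ states and initial state $p_0$. The language accepted from a state $p$ is $U_p$. Unless stated otherwise $\Up$ is fixed, and hidden constants depend only on $\Sigma$, $\Gamma$ and $\Up$. We put $\mu=(m+1)^m$.

A transducer \emph{realizes} $f\colon\Up\to\Gamma^*\cup\{\bot\}$ if it agrees with $f$ on $\Up$. We write $\opt(f)$ and $\|f\|$ for the least values of $|\cM|$ and of $\|\cM\|$ over the transducers that realize $f$.

\paragraph{Active learning.}
The model is that of~\cite{bbpr}. The target is a subsequential function $\tau$ with $\dom(\tau)\subseteq\Up$. A membership query on $u$ returns $\tau(u)$. An equivalence query submits a \emph{conjecture} $\cM$. If $\cM$ realizes $\tau$, learning ends. Otherwise the teacher returns a word of $\Up$ on which they differ. The length of the longest such counterexample is $\ell$.

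\paragraph{Known results.}
The canonical transducer of $\tau$ is the minimal one that computes $\tau$ on all of $\Sigma^*$ and writes its output as early as possible~\cite{choffrut}. It has at most $m\cdot\opt(\tau)$ states, and size polynomial in $\|\tau\|$. We use two facts.
\begin{description}
\item[(F1)] There is a black-box learner $\cB$ for subsequential functions whose number of queries is polynomial in the size of the canonical transducer and the length of the counterexamples. Its conjectures, once trimmed, have no more states than the canonical transducer~\cite{vilar,colcombet}.
\item[(F2)] If two transducers differ on the language of a DFA, they differ on a word of that language whose length is polynomial in the three numbers of states (see the appendix of~\cite{bbpr}).
\end{description}

\section{Learning transducers with nearly minimal conjectures}

Our student runs $\cB$ and compresses each of its conjectures $\cH$ before submitting it. Compression alone is not enough, since a wrong $\cH$ may be harder to compress than the target. The next proposition lets us detect this situation with membership queries.

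\begin{proposition}[Repair]\label{prop:repair}
Let $\cH$ be a transducer, $f=\sem\cH_{|\Up}$ and $D\geq1$. One can compute a set $W_D(\cH)\subseteq\Up$ of at most $(D\|\cH\|)^{O(D)}\,|\Gamma|^{D(D+1)}$ words, of length polynomial in $D$ and $\|\cH\|$, such that every transducer $\cM$ that agrees with $f$ on $W_D(\cH)$ satisfies
\[ \opt(f)\leq\Bigl(1+\frac{3\mu}{D}\Bigr)|\cM|. \]
\end{proposition}

We apply it with the unknown minimal transducer in the role of $\cM$. If the target agrees with $\cH$ on $W_D(\cH)$, then $\cH$ compresses almost as well as the target. If not, we have a counterexample for $\cB$. The student does not need to know $n$.

\begin{algorithm}
\caption{NearlyMinimalUp($\Aup,\eta$)}\label{alg}
\begin{algorithmic}[1]
\State Run $\cB$, forwarding its membership queries to the teacher
\For{each trimmed conjecture $\cH$ of $\cB$}
 \State $D:=\min(\lceil3\mu/\eta\rceil,\ 3\mu|\cH|+1)$
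 \State $V:=$ a shortest accepted word for each transition and final output of $\cH$
 \If{$\tau(u)\neq\sem\cH(u)$ for some $u\in V$} give $u$ to $\cB$
 \ElsIf{$\tau(u)\neq\sem\cH(u)$ for some $u\in W_D(\cH)$} give $u$ to $\cB$
 \Else
  \State Conjecture a transducer $\cM'$ with fewest states that realizes $\sem\cH_{|\Up}$
  \If{the teacher returns a counterexample} give it to $\cB$
  \Else{} \Return $\cM'$
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eta\leq1$ and $n=\opt(\tau)$. Algorithm~\ref{alg} returns a transducer with exactly $n$ states that realizes $\tau$. Its conjectures have at most $(1+\eta)n$ states, and its total number of queries is at most
\[ (\ell+1)^{O(1)}\cdot\|\tau\|^{O(1/\eta)}\cdot|\Gamma|^{O(1/\eta^2)}. \]
\end{theorem}

\begin{proof}[Sketch]
Proposition~\ref{prop:repair} bounds the conjectures. The test on $V$ keeps $\|\cH\|$ polynomial in $\|\tau\|$, so the words given to $\cB$ stay short, and (F1) bounds the number of rounds. All omitted proofs are in the appendix.\qed
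\end{proof}

The last factor is absorbed by the second one when $\eta\geq1/\log\|\tau\|$. It is absent for unary outputs, and hence for automata.

\section{Cells to repair an almost correct transducer}\label{sec:cells}

In this section $\cH$, $f=\sem\cH_{|\Up}$ and $D$ are fixed. We assume that $f$ is defined somewhere, as otherwise $\opt(f)=1$. A state of a small transducer does up to $m$ jobs, one for each state of $\Aup$ with which it is reached. We call a job a token, and a tuple of jobs a cell.

\begin{definition}[Tokens and cells]
A \emph{token} of type $p$ is a pair $(p,\psi)$ with $\psi\colon U_p\to\Gamma^*\cup\{\bot\}$. For $w\in\Gamma^*$ and $x\in\Sigma^*$ we set
\[ w(p,\psi)=(p,\ s\mapsto w\psi(s)),\qquad (p,\psi)x=(p\cdot x,\ s\mapsto\psi(xs)). \]
If $p\cdot x$ is undefined, the second expression is the \emph{blank} $\#$, which both operations leave unchanged. A \emph{cell} is an $m$-tuple of tokens and blanks, and the operations act componentwise. A token or cell is \emph{live} if it takes a value other than $\bot$.
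\end{definition}

The two operations commute. For live cells, we say that $d$ \emph{divides} $c$ if $c=wd$ for some $w\in\Gamma^*$. In other words, $d$ is what remains of $c$ after writing $w$. The divisors of $c$ form a chain. The smallest one, obtained by removing the longest common prefix of all values, is the \emph{shape} of $c$. The same terms apply to tokens.

Let $t_u=(p_0,f)u$. The \emph{node} of a token $t_u$ is its shape if it is live, and $t_u$ itself otherwise. It depends only on the states that $u$ reaches in $\Aup$ and $\cH$, so there are at most $N=m(|\cH|+1)$ nodes. A token is \emph{admissible} if it has the form $wz$ for a node $z$, and a cell is admissible if its tokens are.

\paragraph{From cells to transducers.}
The next notion adapts the closed covers of Paull and Unger~\cite{paull} to delayed outputs.

\begin{definition}[Closed family]\label{def:closed}
A finite set $\cF$ of live cells is \emph{closed} if:
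\begin{enumerate}
\item in each member of $\cF$, all tokens of final type have the same value on $\eps$;
\item the cell $(t_\eps,\#,\dots,\#)$, and every live cell $ca$ with $c\in\cF$ and $a\in\Sigma$, has a divisor whose tokens all occur in a single member of $\cF$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:closed}
If $\cF$ is closed, then $\opt(f)\leq|\cF|$.
\end{lemma}

\paragraph{From transducers to cells.}
Let $S$ consist of $\eps$, of a word distinguishing each pair of distinct nodes of the same type, and, for each live node, of two words (possibly equal) on which its values are defined and have no non-empty common prefix.

\begin{lemma}\label{lem:tokens}
Let $\cM$ be a transducer, and let $Z$ be a set of prefixes of $\Up$ such that $\cM$ agrees with $f$ on $ZS\cap\Up$. Let $u\in Z$. If $t_u$ is live, then $\cM$ has a run on $u$. If $\cM$ reaches $q$ on $u$ and has written $w$, then $t_u=w\,\tok(u)$ for an admissible token $\tok(u)$. This token agrees with $\sem{\cM^q}$ on the words of $S$ in its domain $U_{p_0\cdot u}$, and it depends only on $q$ and $p_0\cdot u$.
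\end{lemma}

\paragraph{Segments.}
We now need a small set of words that explores the future of any cell, although we do not know which cells $\cM$ uses. A live cell $d$ is a \emph{fork} of a set $\cY$ of cells if there are distinct letters $\gamma,\gamma'\in\Gamma$ such that $\gamma d$ and $\gamma'd$ both divide members of $\cY$. Forks are the places where remembering one more letter of delayed output costs additional states.

\begin{lemma}[Segments]\label{lem:segments}
One can compute a set $X\ni\eps$ of at most $(D\|\cH\|)^{O(1)}|\Gamma|^D$ words, of length polynomial in $D$ and $\|\cH\|$, with the following property. Let $c$ be a live admissible cell such that the live members of $cX$ have at most $\mu|\cH|$ shapes. Let $d$ divide a live member of $c\Sigma^*$. Suppose that no proper divisor of $d$ is in $c\Sigma^*$, and that at most $D$ of them are forks of $c\Sigma^*$. Then $d$ divides a member of $cX$. Moreover, if $d\in c\Sigma^*$ then $d\in cX$.
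\end{lemma}

The tests of Proposition~\ref{prop:repair} are
\[ W_D(\cH)=X^{D+1}S\cap\Up. \]

\begin{proof}[Sketch of Proposition~\ref{prop:repair}]
Let $\cK_j$ be the set of cells found in the states of $\cM$ after at most $j$ segments. These sets increase and have at most $\mu|\cM|$ members, so at some stage $j$ they change little. This choice of a thin layer is in the spirit of Baker's technique~\cite{baker}. We keep what $\cM$ does up to stage $j$ and rebuild the rest from $f$.

The rebuilt part must delay enough output to re-enter the states that we kept. Delaying everything may take infinitely many states, and delaying nothing may make re-entry impossible. A second averaging argument gives a depth at which few forks lie. Cutting the delays at that depth yields a closed family with at most $3\mu|\cM|/D$ new members.\qed
\end{proof}

For automata and very small upper bounds, no new state is needed.

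\begin{proposition}\label{prop:twodfa}
If $m=2$ and the target is an automaton, then Algorithm~\ref{alg} run with $D=1$ makes polynomially many queries, and its conjectures have at most $\opt(\tau)$ states.
\end{proposition}

\paragraph{Note on complexity.}
We count queries only. Line~8 is effective, but it is a minimization problem with don't cares, which is NP-hard in general~\cite{pfleeger}. The constant in the exponent $O(1/\eta)$ is $m^{O(m)}$, and we have not tried to optimize it.

\section{Lower bounds for small conjectures}

We build a function $f$ that needs more than $n$ states, and many $n$-state targets that differ from $f$ only on words containing a password. The following standard argument~\cite{angluin90,hprw} then applies.

\begin{lemma}\label{lem:adversary}
Let $(\tau_\pi)_\pi$ be a finite family of targets, and let $\opt(f)>s$. Suppose that for each $u\in\Up$ we have $\tau_\pi(u)\neq f(u)$ for at most a fraction $1/R$ of the indices $\pi$. Then a student whose conjectures on these targets have at most $s$ states makes at least $R$ queries on one of them.
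\end{lemma}

\begin{proof}
Answer membership queries according to $f$. Answer a conjecture by a shortest word of $\Up$ on which it differs from $f$. Each answer is invalid for at most a fraction $1/R$ of the indices. After fewer than $R$ queries, some target is thus consistent with all answers, and no conjecture has been accepted.\qed
\end{proof}

The same count shows that a randomized student with $Q$ queries succeeds on a random target with probability at most $Q/R$. In the next two theorems $\opt(f)=O(n)$ and $\|\tau_\pi\|=O(n)$, so by (F2) the counterexamples have polynomial length.

\paragraph{No overshoot.}
Consider the two-state upper bound
\[ \Up_2=(\tb+0+1)^*\bigl(\eps+\te(0+1+\$)^*\bigr). \]

\begin{theorem}\label{thm:two}
Let $r\geq1$ and $n=5r+1$. There is a family of targets over $\Up_2$, with unary outputs and $\opt(\tau)=n$, on which every student whose conjectures have at most $n$ states needs $2^r$ queries in the worst case.
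\end{theorem}

\begin{proof}[Sketch]
The words without $\te$ fix $n$ states, and each of these that can read both bits writes a letter on at least one of them. After $\te$, the function $f$ reads $r$ bits and writes $r-1$ letters. An $n$-state transducer can do this on all bit strings but one, and the exception can be any string.\qed
\end{proof}

The algorithm of~\cite{bbpr} only conjectures transducers that are minimal for its table, and the target is compatible with that table. It therefore makes at least $2^{(n-1)/5}$ queries on some target, of which at most $n$ are equivalence queries.

\paragraph{Small overshoot.}
Consider the three-state upper bound
\[ \Up_3=\bigl(\ta+\tb+\tc+0+1\ +\ \$\ta^*(\tc+\td)\ +\ \te(\ta+0+1+\$)^*\tc\bigr)^*. \]

\begin{theorem}\label{thm:three}
Let $r\geq2$, $k\geq1$ and $n=r2^k(2k+1)$. There is a family of target automata over $\Up_3$, with $\opt(\tau)=n$, on which every student whose conjectures have at most $(1+\frac1{4r})n$ states needs $2^{k(r-1)}$ queries in the worst case.
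\end{theorem}

\begin{proof}[Sketch]
The targets have $r$ layers of $2^k$ tracks. To save states, the exit of each track is laid over the start of a track of the next layer, according to a secret permutation. This creates $2^k$ unintended routes through all the layers, which are the passwords. A transducer for $f$ must cut all these routes, at a cost of $(k+1)/2$ states each.\qed
\end{proof}

\begin{corollary}\label{cor:tight}
For $\Up_3$ and fixed $0<\eta\leq1/8$, learning with conjectures of at most $(1+\eta)n$ states has polynomial query complexity of degree $\Theta(1/\eta)$. With conjectures of $n+o(n)$ states, no polynomial number of queries suffices.
\end{corollary}

\begin{proof}
For fixed $r$ and growing $k$ we have $2^{k(r-1)}=n^{r-1-o(1)}$. For the first claim, take $r=\lfloor1/(4\eta)\rfloor$ and use Theorem~\ref{thm:upper}. For the second, take $r$ arbitrarily large.\qed
\end{proof}

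For $k=1$, Theorem~\ref{thm:three} gives $2^{n/6-1}$ queries for conjectures with $n+1$ states, which leaves room for a sink. It thus applies to the algorithm of~\cite{laumen}, run on the two languages $\dom(\tau)$ and $\Up_3\setminus\dom(\tau)$.

\paragraph{Growing upper bounds.}
Finally, Theorem~\ref{thm:upper} cannot be made polynomial in $m$ as well, even if conjectures may have any polynomial size in $n$.

\begin{proposition}\label{prop:growing}
For every $k\geq1$ there are an upper bound with $O(k^22^k)$ states, and target automata with $\opt(\tau)=O(k^3)$, on which every student whose conjectures have fewer than $2^k$ states needs $2^{k^2}$ queries in the worst case.
\end{proposition}

\section{Conclusion}

With side information, a student who never exceeds the minimal size pays exponentially. For a fixed upper bound, an arbitrarily small proportion of spare states restores polynomial query complexity, and the final transducer is still minimal. We leave two questions open:
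\begin{enumerate*}[label=(\arabic*)]
\item Which upper bounds allow polynomial learning with no overshoot at all?
\item Is the factor $|\Gamma|^{O(1/\eta^2)}$ necessary? It matters only when $\eta$ tends to zero faster than $1/\log\|\tau\|$.
\end{enumerate*}

\begin{thebibliography}{99}
\bibitem{abel} A.~Abel and J.~Reineke. Gray-box learning of serial compositions of Mealy machines. In \emph{NFM}, 2016.
\bibitem{angluin87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Inf. Comput.}, 75(2), 1987.
\bibitem{angluin90} D.~Angluin. Negative results for equivalence queries. \emph{Mach. Learn.}, 5, 1990.
\bibitem{baker} B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41(1), 1994.
\bibitem{benois} M.~Benois. Parties rationnelles du groupe libre. \emph{C. R. Acad. Sci. Paris}, 269, 1969.
\bibitem{bbpr} R.~Berthon, A.~Boiret, G.~A. P\'erez, and J.-F. Raskin. Active learning of sequential transducers with side information about the domain. arXiv:2104.11758, 2021.
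\bibitem{chen} Y.-F. Chen, A.~Farzan, E.~M. Clarke, Y.-K. Tsay, and B.-Y. Wang. Learning minimal separating DFA's for compositional verification. In \emph{TACAS}, 2009.
\bibitem{choffrut} C.~Choffrut. Minimizing subsequential transducers: a survey. \emph{Theor. Comput. Sci.}, 292, 2003.
\bibitem{chow} T.~S. Chow. Testing software design modeled by finite-state machines. \emph{IEEE Trans. Softw. Eng.}, 4(3), 1978.
\bibitem{colcombet} T.~Colcombet, D.~Petri\c san, and R.~Stabile. Learning automata and transducers: a categorical approach. arXiv:2010.13675, 2020.
\bibitem{grinchtein} O.~Grinchtein, M.~Leucker, and N.~Piterman. Inferring network invariants automatically. In \emph{IJCAR}, 2006.
\bibitem{hegedus} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.
\bibitem{hkss} L.~Hellerstein, D.~Kletenik, L.~Sellie, and R.~Servedio. Tight bounds on proper equivalence query learning of DNF. arXiv:1111.1124, 2011.
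\bibitem{hprw} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{J. ACM}, 43(5), 1996.
\bibitem{kruger} L.~Kruger, S.~Junges, and J.~Rot. Error-awareness accelerates active automata learning. arXiv:2602.21674, 2026.
\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{larrauri} A.~Larrauri and R.~Bloem. Conformance testing of Mealy machines under input restrictions. arXiv:2206.07441, 2022.
\bibitem{laumen} J.~Laumen, L.~Snel, and F.~Vaandrager. An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.
\bibitem{leucker} M.~Leucker and D.~Neider. Learning minimal deterministic automata from inexperienced teachers. In \emph{ISoLA}, 2012.
\bibitem{moeller} M.~Moeller, T.~Wiener, A.~Solko-Breslin, C.~Koch, N.~Foster, and A.~Silva. Automata learning with an incomplete teacher. In \emph{ECOOP}, 2023.
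\bibitem{paull} M.~C. Paull and S.~H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. \emph{IRE Trans. Electron. Comput.}, 8(3), 1959.
\bibitem{petrenko} A.~Petrenko and N.~Yevtushenko. On test derivation from partial specifications. In \emph{FORTE/PSTV}, 2000.
\bibitem{pfleeger} C.~P. Pfleeger. State reduction in incompletely specified finite-state machines. \emph{IEEE Trans. Comput.}, 22(12), 1973.
\bibitem{vilar} J.~M. Vilar. Query learning of subsequential transducers. In \emph{ICGI}, 1996.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Every word given to $\cB$ is a counterexample to $\cH$, since $\cM'$ and $\cH$ agree on $\Up$. If $\cH$ is correct, then all tests succeed and $\cM'$ is accepted. The algorithm therefore terminates. The accepted $\cM'$ is minimal for the function that it realizes, so it has $n$ states.

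Let $\cM$ realize $\tau$ with $n$ states. When line~8 is reached, $\cM$ agrees with $\cH$ on $W_D(\cH)$, so $|\cM'|\leq n+3\mu n/D$. If $D=\lceil3\mu/\eta\rceil$, this is at most $(1+\eta)n$. Otherwise $D=3\mu|\cH|+1$. Then either $|\cM'|\leq|\cH|\leq n$, or $n<|\cH|$ and $3\mu n/D<1$. In both cases $|\cM'|\leq n$.

By (F1) we have $|\cH|\leq mn$, so $D=O(n)$. The set $V$ has $O(n)$ words, of length at most $2|\cH|$. If the test on $V$ succeeds, every output of $\cH$ is a factor of $\tau(u)$ for some $u\in V$, so $\|\cH\|=\|\tau\|^{O(1)}$. (If $\cH$ has empty domain, we take it to have one state and no output.) Then $W_D(\cH)$ has $\|\tau\|^{O(1/\eta)}|\Gamma|^{O(1/\eta^2)}$ words, of length $\|\tau\|^{O(1)}$. All counterexamples given to $\cB$ thus have length at most $\max(\ell,\|\tau\|^{O(1)})$. By (F1), the number of rounds and the number of membership queries of $\cB$ are polynomial in $\ell$ and $\|\tau\|$. The bound follows.

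Line~8 is effective. In an $s$-state transducer realizing $f=\sem\cH_{|\Up}$, an output used by some word of $\dom(f)$ is used by one of length at most $2sm$, which bounds its length. The other outputs can be erased. This leaves finitely many candidates for each $s$, and they can be checked by (F2).\qed
\end{proof}

\section{Proofs of Lemmas~\ref{lem:closed} and~\ref{lem:tokens}}

\begin{proof}[of Lemma~\ref{lem:closed}]
Take $\cF$ as the set of states. If $ca$ is live, write $ca=wd$ with the tokens of $d$ occurring in $c'\in\cF$, and add the transition $c\xrightarrow{a|w}c'$. Otherwise $c$ has no transition on $a$. Choose the initial output and state in the same way from $(t_\eps,\#,\dots,\#)$. If the tokens of final type in $c$ have a value $w\neq\bot$ on $\eps$, make $c$ final with output $w$.

By induction on $|s|$, the output from $c$ on $s$ is $\psi(s)$ for every token $(p,\psi)$ of $c$ and every $s\in U_p$. Applied to the initial state, this shows that the transducer realizes $f$.\qed
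\end{proof}

\begin{proof}[of Lemma~\ref{lem:tokens}]
Let $p=p_0\cdot u$. Suppose that $t_u=\lambda z$ is live, with node $z$. The set $S$ contains words $s,s'$ such that $f(us)$ and $f(us')$ are defined and have longest common prefix $\lambda$. Hence $\cM$ has a run on $u$, and its output $w$ is a prefix of $\lambda$. We set $\tok(u)=(w^{-1}\lambda)z$. If $t_u$ is not live, we set $\tok(u)=t_u$. In both cases, cancelling $w$ shows that $\tok(u)$ agrees with $\sem{\cM^q}$ on $S\cap U_p$.

An admissible token $gz$ of type $p$ is determined by its values on $S\cap U_p$. Indeed, they are all $\bot$ exactly when it is not live. Otherwise their longest common prefix is $g$, and the remaining values identify $z$. This gives the last claim.\qed
\end{proof}

\paragraph{Lengths.}
If $z$ is a node and $zx$ is live, write $zx=o(z,x)z'$ with $z'$ a node. The live nodes thus form a transducer with at most $N$ states and transition outputs $o(z,a)$. Each $o(z,a)$ is a factor of an output of $\cH$, from some state, on a word of length at most $N$. Its length is therefore at most $L=(N+1)\|\cH\|$.

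The $O(N^2)$ words of $S$ can be chosen of length polynomial in $N$. For the distinguishing words this is (F2). For the others, note that a live node either takes the value $\eps$ or takes two values with different first letters. Such values are obtained by following a simple path with empty outputs, and then either stopping, or taking one transition and a shortest accepting path.

\section{A small model theorem for suffixes}

A \emph{fork} of a set $Y\subseteq\Gamma^*$ is a word $v$ such that $\gamma v$ and $\gamma'v$ are suffixes of words of $Y$, for two distinct letters $\gamma,\gamma'$. The point of the next lemma is that $O'$ does not depend on $g$.

\begin{lemma}\label{lem:words}
Let $O\subseteq\Gamma^*$ be accepted by an NFA with $K$ states and no $\eps$-transitions, and let $\Lambda=(D+2)^2K$. One can compute a set $O'\subseteq O$ of at most $(\Lambda+1)|\Gamma|^D$ words, of length at most $\Lambda+K$, with the following property. Let $g,h\in\Gamma^*$ be such that $h$ is a suffix of a word of $gO$, no proper suffix of $h$ is in $gO$, and at most $D$ proper suffixes of $h$ are forks of $gO$. Then $h$ is a suffix of a word of $gO'$. Moreover, if $h\in gO$ then $h\in gO'$.
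\end{lemma}

\begin{proof}
Consider the suffixes $v$ of words of $O$ such that $|v|\leq\Lambda$ and at most $D$ proper suffixes of $v$ are forks of $O$. Such a word is determined by its length and by the letters chosen at the forks, so there are at most $(\Lambda+1)|\Gamma|^D$ of them. For each one, put in $O'$ a shortest word $o_v\in O$ with suffix $v$.

Given $g$ and $h$, let $o\in O$ be a shortest word such that $h$ is a suffix of $go$. Let $v$ be the shorter of $o$ and $h$. It is a suffix of both. Forks of $O$ are forks of $gO$, so $o_v$ is defined provided that $|v|\leq\Lambda$. In that case $h$ is a suffix of $go_v$, because either $v=h$ or $v=o=o_v$. If moreover $h\in gO$, then $|go_v|\leq|go|=|h|$, so $go_v=h$.

It remains to exclude $|v|>\Lambda$. In that case there are $(D+1)K+1$ consecutive lengths at which the suffixes of $v$ are not forks of $gO$. An accepting run on $o$ visits the same state at $D+2$ of the corresponding positions. Hence
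\[ o=\alpha v_1\cdots v_{D+1}\beta, \]
where the $v_i$ are non-empty loops on one state, and no suffix of $o$ of length between $|\beta|$ and $|v_1\cdots v_{D+1}\beta|$ is a fork of $gO$. Permuting the loops gives a word of $O$. This word equals $o$, as otherwise the rightmost difference would give a fork in that range. So the $v_i$ commute, and are powers of one word $\rho$.

Deleting $j$ loops gives words $y_j=g\alpha\rho^{e_j}\beta\in gO$, with $y_0=go$ and $e_0>e_1>\dots>e_{D+1}$. By the choice of $o$, the word $h$ is not a suffix of $y_j$ for $j\geq1$. Every common suffix of $y_0$ and $y_j$ is thus a proper suffix of $h$.

Let $\sigma$ be the longest suffix of $g\alpha$ that is a suffix of a power of $\rho$. If $\sigma=g\alpha$, then $y_1$ is a suffix of $y_0$, hence a proper suffix of $h$, which is excluded. Otherwise there are letters $\gamma\neq\gamma'$ such that $\gamma\sigma$ is a suffix of $g\alpha$ and $\gamma'\sigma$ is a suffix of a power of $\rho$. For $j\geq1$, the word $y_j$ ends with $\gamma\sigma\rho^{e_j}\beta$, whereas $y_0$ ends with $\gamma'\sigma\rho^{e_j}\beta$. The words $\sigma\rho^{e_j}\beta$ are then $D+1$ forks among the proper suffixes of $h$, a contradiction.\qed
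\end{proof}

\section{Proof of Lemma~\ref{lem:segments}}

\begin{proof}
Let $B=\mu|\cH|$. Write a live admissible cell as $c=(g_iz_i)_{i\leq m}$, where $g_i\in\Gamma^*$ and each $z_i$ is a node or a blank. Put $x\approx x'$ if $cx$ and $cx'$ are both non-live, or both live with the same shape. This is a right congruence.

We explore its classes by breadth-first search. Starting from the list $(\eps)$, we compare each extension $xa$ of a listed word with all listed words, and append it if it is new. We stop when the list is closed or has $B+2$ words. The \emph{outcome} is the list, together with the quotient automaton in the first case.

\emph{There are polynomially many outcomes.}
Let $F$ be the free group on $\Gamma$. Two non-empty families of words $(a_i)$ and $(b_i)$ coincide after removing their longest common prefixes if and only if $a_ib_i^{-1}\in F$ does not depend on $i$. The direct implication is clear. Conversely, write the common element in reduced form $\alpha\beta^{-1}$ with $\alpha,\beta\in\Gamma^*$. Since $\alpha\beta^{-1}b_i\in\Gamma^*$, we have $b_i=\beta\chi_i$ and $a_i=\alpha\chi_i$ for some words $\chi_i$.

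Hence, when $cx$ and $cx'$ are live, $x\approx x'$ amounts to two conditions. First, for each $i$, the tokens $z_ix$ and $z_ix'$ are both blank or have the same node. This does not involve the $g_i$, and neither does liveness. Second, with $\theta_i=o(z_i,x)\,o(z_i,x')^{-1}$, the element $g_i\theta_ig_i^{-1}$ is the same for all $i$ with $z_ix$ live. For a pair $i<i'$, this says that $\xi=g_i^{-1}g_{i'}$ solves
\begin{equation}\label{eq:conj}
\theta_i\,\xi=\xi\,\theta_{i'}.
\end{equation}
Once $(z_i)_i$ is fixed, the search is therefore driven by at most $E=m^2|\Sigma|(B+2)^2$ tests of the form~\eqref{eq:conj}.

The solution set of~\eqref{eq:conj} is empty or a coset of the centralizer of $\theta_{i'}$. In a free group, the centralizers of two non-trivial elements are equal or meet trivially. For each pair $i<i'$, let $J$ be the intersection of the solution sets of the tests answered positively so far. Then $J$ is $F$, or a coset of the centralizer of a non-trivial element, or a singleton. It shrinks at most twice. A test is positive exactly when it shrinks $J$ or its solution set already contains $J$.

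The whole search can thus be replayed from $(z_i)_i$ and from the at most $m^2$ positions at which some $J$ shrinks. There are at most $(N+1)^m(E+1)^{m^2}$ outcomes. They can be enumerated, because centralizers are finitely generated, and the rational subsets of $F$ form an effective Boolean algebra~\cite{benois}. Replays that correspond to no cell only add superfluous words below.

\emph{Definition of $X$.}
For each outcome, put all listed words in $X$. If the list is closed, do the following for each live class $R$. Choose $i$ such that $z_ix$ is live for $x\in R$, and let
\[ O=\{o(z_i,x)\mid x\in R\}. \]
On paths of the quotient automaton that lead to $R$, the current class determines the node of component $i$. Labelling the edges with the outputs of that component gives an NFA for $O$ with at most $(B+1)(1+|\Sigma|L)$ states. For each word $o$ in the set $O'$ of Lemma~\ref{lem:words}, put in $X$ a shortest $x\in R$ with $o(z_i,x)=o$. Its length is at most $(B+1)(|o|+1)$. The bounds on $X$ follow.

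\emph{Correctness.}
Let $c$ and $d$ be as in the statement. A list of $B+2$ words would give $B+1$ shapes in $cX$, so the search from $c$ closes. Write $d=hC$, where $C$ is the shape of $d$. Let $R$ be the class with shape $C$, and let $i$ be its chosen index. Write the $i$-th component of $C$ as $\delta z'$ with $z'$ a node.

For $x\in R$ we have $cx=y(x)C$, where $y(x)\delta=g_i\,o(z_i,x)$. All words of $g_iO$ end with $\delta$, so no proper suffix of $\delta$ is a member or a fork of $g_iO$. A word $h'\delta$ is a member, a suffix of a member, or a fork of $g_iO$ exactly when $h'C$ is respectively a member, a divisor of a member, or a fork of $c\Sigma^*$. Lemma~\ref{lem:words}, applied to $g_i$ and $h\delta$, now gives both conclusions.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:repair}}\label{app:repair}

\begin{proof}
The bounds on $W_D(\cH)=X^{D+1}S\cap\Up$ follow from those on $X$ and $S$. Let $\cM$ agree with $f$ on this set, and put $n=|\cM|$. Since $\opt(f)\leq|\cH|$, we may assume that $n<|\cH|$.

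\emph{Step 1: the cells of $\cM$.}
For $0\leq j\leq D+1$ and a state $q$, let $C_j(q)$ be the set of tokens $\tok(u)$, where $u\in X^j$ is a prefix of $\Up$ that reaches $q$. By Lemma~\ref{lem:tokens}, it has at most one token of each type. Let $\cK_j$ be the set of live cells whose tokens all belong to a single $C_j(q)$. As $\eps\in X$, the sets $\cK_j$ increase, and each has at most $\mu n$ members. We claim that
\begin{equation}\label{eq:step}
\text{for $j\leq D$, every live member of $\cK_jX$ has a divisor in $\cK_{j+1}$.}
\end{equation}
Indeed, let the tokens of $c$ belong to $C_j(q)$, and let $cx$ be live with $x\in X$. Then $t_{ux}$ is live for one of the words $u$ that define these tokens. So $\cM$ reads $x$ from $q$, say with output $w$ and target $q'$. For each token $\tok(u)$ of $c$, either $\tok(u)x$ is blank or $\tok(u)x=w\,\tok(ux)$, where $\tok(ux)\in C_{j+1}(q')$. This proves~\eqref{eq:step}.

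In particular, for $c\in\cK_D$ the live members of $cX$ have at most $\mu n$ shapes, so Lemma~\ref{lem:segments} applies to $c$.

\emph{Step 2: choosing a stage.}
A cell is \emph{minimal} in a set if it belongs to the set and none of its proper divisors does. For $0\leq j<D$, let $\cE_j$ be the set of cells that are minimal in $\cK_{j+1}$, and that are either not in $\cK_j$ or not minimal in $\cK_{j+2}$. A cell enters the sequence once and ceases to be minimal at most once, so it lies in at most two of the sets $\cE_j$. We fix $j<D$ with
\[ |\cE_j|\leq 2\mu n/D. \]

\emph{Step 3: choosing a depth.}
Let $\cY$ be the set of live members of $\cK_{j+1}\Sigma^*$. From now on, forks are forks of $\cY$. The \emph{depth} of a live cell is the number of forks among its proper divisors, and its \emph{rank} is the number of forks among all its divisors. If $d'$ is a fork that divides $d$, and $dx$ is live, then $d'x$ is a fork that divides $dx$. Distinct divisors remain distinct, so
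\begin{equation}\label{eq:rank}
\mathrm{rank}(d)\leq\mathrm{rank}(dx)\quad\text{whenever $dx$ is live.}
\end{equation}
A cell is \emph{uncovered} if it divides a member of $\cY$ and has no divisor in $\cK_{j+2}$. We make two observations.

(a) No uncovered cell of depth at most $D$ is in $\cY$. Suppose that such a cell is in $c\Sigma^*$ with $c\in\cK_{j+1}$. By Lemma~\ref{lem:segments}, its smallest divisor in $c\Sigma^*$ is in $cX$. By~\eqref{eq:step} it has a divisor in $\cK_{j+2}$, a contradiction.

(b) Every uncovered cell $d$ of depth at most $D$ divides a member of $\cK_{j+2}$. By (a), no divisor of $d$ is in $\cY$. By Lemma~\ref{lem:segments}, $d$ divides a member of $\cK_{j+1}X$, and that member has a divisor $e\in\cK_{j+2}$. The cells $d$ and $e$ are comparable, and $e$ does not divide $d$. So $d$ divides $e$.

Let $d$ be an uncovered fork of depth less than $D$, witnessed by $\gamma d$ and $\gamma'd$. Each of these two cells is in $\cK_{j+2}$, or is uncovered of depth at most $D$. By (b), $d$ is a fork of the finite set $\cK_{j+2}$. The divisors of the members of $\cK_{j+2}$ form a forest with at most $\mu n$ leaves, hence with fewer than $\mu n$ branching vertices. We can thus fix $t<D$ such that
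\[ \text{at most $\mu n/D$ uncovered forks have depth $t$.} \]

\emph{Step 4: cutting the delays.}
A live cell $d$ is \emph{safe} if there is no $x\in\Sigma^*$ for which $dx$ is uncovered and of rank at most $t$. If $d$ is safe and $da$ is live, then $da$ is safe. By (a), all members of $\cY$ are safe.

Let $\cZ\subseteq\cY$ be the set of live members of $\cK_j\Sigma^*$. Let $\cG$ contain, for each member of $\cZ$, its smallest safe divisor. No member of $\cG$ properly divides another. If $d\in\cG$ divides $y\in\cZ$ and $da$ is live, then $da$ is a safe divisor of $ya\in\cZ$. Therefore
\begin{equation}\label{eq:closed}
\text{every live member of $\cZ\cup\cG\Sigma$ has a divisor in $\cG$.}
\end{equation}

Every $d\in\cG$ has depth at most $t$. This is clear if $d$ has no proper divisor. Otherwise $d=\gamma d'$ with $d'$ not safe, and~\eqref{eq:rank} gives $\mathrm{depth}(d)=\mathrm{rank}(d')\leq t$. Also, no proper divisor of $d$ is in $\cZ$, since the members of $\cZ$ are safe. By Lemma~\ref{lem:segments}, $d$ divides a member of $\cK_jX$. By~\eqref{eq:step}, that member has a divisor $e(d)$ which is minimal in $\cK_{j+1}$. The cell $e(d)$ is safe and comparable with $d$, so $d$ divides $e(d)$. The map $d\mapsto e(d)$ is injective, because the divisors of a cell form a chain.

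Suppose that $d\in\cG\setminus\cK_j$ and $e(d)\notin\cE_j$. Then $e(d)$ is in $\cK_j$, so $d$ is a proper divisor of it. As $e(d)$ is minimal in $\cK_{j+2}$, the cell $d$ is uncovered. Being safe, it has rank greater than $t$. It is therefore an uncovered fork of depth exactly $t$. We conclude that
\[ |\cG\setminus\cK_j|\leq|\cE_j|+\mu n/D\leq3\mu n/D. \]

\emph{Step 5: the closed family.}
Let $\cF$ consist of $\cG\setminus\cK_j$ and, for each state $q$ such that $C_j(q)$ has a live token, of one cell listing all the tokens of $C_j(q)$. Every member of $\cF$ divides a member of $\cK_{j+1}$. By Lemma~\ref{lem:tokens}, the tokens of final type in $C_{j+1}(q)$ all have the value $\sem{\cM^q}(\eps)$ on $\eps$. This gives condition~1 of Definition~\ref{def:closed}.

The tokens of any member of $\cG$ occur in a single member of $\cF$. The cell $(t_\eps,\#,\dots,\#)$ has a divisor in $\cK_0\subseteq\cZ$, and the live members of $\cF\Sigma$ belong to $\cZ\cup\cG\Sigma$. So condition~2 follows from~\eqref{eq:closed}. By Lemma~\ref{lem:closed}, $\opt(f)\leq|\cF|\leq n+3\mu n/D$.\qed
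\end{proof}

\section{Proof of Proposition~\ref{prop:twodfa}}

\begin{proof}
After the test on $V$, all outputs of $\cH$ are empty. As in the proof of Theorem~\ref{thm:upper}, it suffices to show that $\opt(f)\leq|\cM|$ when $\cM$ agrees with $f$ on $W_1(\cH)$ and $|\cM|<|\cH|$. We use Step~1 of Appendix~\ref{app:repair}. No cell in it has a proper divisor. By Lemma~\ref{lem:segments} and~\eqref{eq:step}, the live members of $\cK_j\Sigma^*$ are in $\cK_{j+1}$ for $j=0,1$. In particular, every live token $t_u$ belongs to some $C_1(q)$.

View the live members of $\cK_1\Sigma^*$ as sets of tokens, and keep one cell for each inclusion-maximal set. They form a closed family. A maximal set with two tokens equals some $C_2(q)$, since $m=2$. A maximal set with one token is contained in some $C_1(q)$, and equals it by maximality. As $C_1(q)\subseteq C_2(q)$, distinct maximal sets get distinct states $q$. The family thus has at most $|\cM|$ members.\qed
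\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $\Gamma=\{\gamma\}$. For $\pi\in\{0,1\}^r$ we define a transducer $\cM_\pi$. Its states are $y_{t,0},y_{t,1},y_t,u_t,v_t$ for $1\leq t\leq r$, and $z$. We number them from $0$ to $n-1$, with $y_1$ first and $z$ last. State $0$ is initial, only $z$ is final, and $\tb$ leads from $i$ to $i+1$ for $i<n-1$. All unspecified outputs are empty. For $\beta\in\{0,1\}$ and all $t$ there are transitions
\[ y_{t,\beta}\xrightarrow{\beta|\gamma}u_t,\qquad y_{t,\beta}\xrightarrow{1-\beta|\eps}v_t,\qquad y_t\xrightarrow{\beta|\gamma}v_t. \]
The remaining transitions are the following, where $t<r$:
\[ 0\xrightarrow{\te}y_{1,\pi_1},\quad u_t\xrightarrow{\$}y_{t+1,\pi_{t+1}},\quad v_t\xrightarrow{\$}y_{t+1},\quad u_r\xrightarrow{\$}z,\quad v_r\xrightarrow{\$}z. \]

Let $\tau_\pi$ be the restriction of $\sem{\cM_\pi}$ to $\Up_2$. On words without $\te$, it does not depend on $\pi$. The other words of its domain are the words $\te x_1\$\cdots x_r\$$ with $x\in\{0,1\}^r$. Their image is $\gamma^r$ if $x=\pi$, and $\gamma^{r-1}$ otherwise. Let $f$ be the same function, except that all these words have image $\gamma^{r-1}$. On each word, at most one of the $2^r$ targets differs from $f$. A separate chain for the words with $\te$ shows that $\opt(f)=O(n)$.

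The only power of $\tb$ in the domain of $f$ or $\tau_\pi$ is $\tb^{n-1}$. In any transducer that realizes one of them, the words $\tb^i$ with $i<n$ therefore reach distinct states $q_i$. In particular $\opt(\tau_\pi)=n$.

Suppose that $\cM'$ realizes $f$ and has no other states. Its initial output, its final output and its outputs along $\tb^{n-1}$ are empty. If it has a transition $q_i\xrightarrow{\beta|w}q_j$ on a bit $\beta$, then $f(\tb^i\beta\tb^{n-1-j})=w$, so $\cM_\pi$ has the transition $i\xrightarrow{\beta|w}j$. Hence every state of $\cM'$ that can read both bits writes $\gamma$ on one of them. The state reached by $\te x_1\$\cdots x_{t-1}\$$ must be able to read both bits. We can thus choose $x_1,\dots,x_r$ in turn so that $\cM'$ writes at least $r$ letters, a contradiction. So $\opt(f)>n$, and Lemma~\ref{lem:adversary} applies with $R=2^r$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}

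\begin{proof}
A word of $\Up_3$ factors uniquely into \emph{blocks}, which are the words of the expression under the outer star. The DFA of $\Up_3$ has one state between blocks, one inside the blocks that start with $\$$, and one inside those that start with $\te$. We call this last state $p$.

\emph{The targets.}
Let $\pi=(\pi_1,\dots,\pi_{r-1})$ be a tuple of permutations of $\{0,1\}^k$. The automaton $\cM_\pi$ has states $(t,i,j)$, where $1\leq t\leq r$, $i\in\{0,1\}^k$ and $0\leq j\leq2k$. We identify them with $0,\dots,n-1$ in any fixed way. State $0$ is initial, only $n-1$ is final, and $\tb$ leads from $v$ to $v+1$ for $v<n-1$.

The \emph{track} $(t,i)$ is a path through $(t,i,0),\dots,(t,i,2k)$ labelled $\ta^ki$. Its first $k+1$ states form its \emph{ramp}. The remaining transitions are the following, where $t<r$:
\begin{gather*}
(1,i,0)\xrightarrow{\te}(1,i,0),\qquad (1,i,k)\xrightarrow{\tc}(1,i,0),\qquad (r,i,2k)\xrightarrow{\tc}n-1,\\
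(t,i,2k)\xrightarrow{\$}(t+1,\pi_t(i),0),\qquad (t+1,\pi_t(i),k)\xrightarrow{\td}(t,i,0).
\end{gather*}
Let $\tau_\pi$ be the restriction of $\sem{\cM_\pi}$ to $\Up_3$. The powers of $\tb$ show, as before, that $\opt(\tau_\pi)=n$. The only blocks that can be read from some state are these:
\begin{itemize}
\item the one-letter blocks, whose action does not depend on $\pi$;
\item $\$\ta^k\td$, which leads from $(t,i,2k)$ to $(t,i,0)$ for $t<r$;
\item $\te\ta^k\tc$, which loops on each $(1,i,0)$;
\item the \emph{long} blocks $\te\,\ta^ki_1\$\,\ta^ki_2\$\cdots\$\,\ta^ki_r\,\tc$. Such a block can be read only if $i_{t+1}=\pi_t(i_t)$ for all $t<r$.
\end{itemize}
Let $f$ be $\bot$ on the words that contain a long block, and the common value of the $\tau_\pi$ elsewhere. On each word, a fraction at most $2^{-k(r-1)}$ of the targets differs from $f$. We also have $\opt(f)\leq3n$: take the product of $\cM_\pi$ with the DFA, and delete the $\tc$-transitions that leave the states $((r,i,2k),p)$. By Lemma~\ref{lem:adversary}, it remains to show that any $\cM'$ realizing $f$ has more than $n+n/(4r)$ states.

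\emph{Main states.}
The words $\tb^v$ with $v<n$ reach $n$ distinct states $q_v$ of $\cM'$, which we call \emph{main}. A state of $\cM'$ \emph{plays} $v$ if it accepts the same words of $\Up_3$ as $q_v$. The powers of $\tb$ show that a state plays at most one $v$. Suppose that $q$ plays $v$. If $v$ has a transition to $v'$ on $\ta$, $0$ or $1$, then $q$ has a transition on that letter to a state that plays $v'$. If $v$ has no $\ta$-transition, then no state reached from $q$ by a non-empty power of $\ta$ plays anything.

A track is \emph{exposed} if some word leads to $p$ in the DFA and, in $\cM'$, to a state that plays a state of the ramp of this track. Appending the rest of the label of the track $(t,i)$ gives a word $u_{t,i}$. It ends with a bit, leads to $p$, and reaches a state that plays $(t,i,2k)$. If $t=r$, then $\cM'$ accepts $u_{t,i}\tc\in\Up_3$. The last block of this word starts with $\te$ and contains a bit, so $f$ is undefined on it. Hence all exposed tracks have $t<r$.

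\emph{Disjoint paths.}
For each $i$, the \emph{entry path} consists of the states reached by $\tb^{(1,i,0)}\te\ta^j$ for $0\leq j\leq k$. Its $j$-th state accepts exactly one word of $\ta^*\tc\tb^*$, namely $\ta^{k-j}\tc\,\tb^{n-1-(1,i,0)}$.

For each exposed track $(t,i)$, the \emph{exit path} consists of the states reached by $u_{t,i}\$\ta^j$ for $0\leq j\leq k$. Since $u_{t,i}$ reaches a state that plays $(t,i,2k)$, the $j$-th state of this path accepts exactly one word of $\ta^*(\tc+\td)\tb^*$, namely $\ta^{k-j}\td\,\tb^{n-1-(t,i,0)}$.

It follows that all the states on all these paths exist and are pairwise distinct. Each of them is reached by a word that leads to $p$.

\emph{Counting.}
Call a path \emph{cheap} if more than half of its $k+1$ states are main. A cheap path has at least two states that play something, so the first of them plays a state with an $\ta$-transition. All its main states are then of the form $q_v$ with $v$ in a single ramp, and the track of this ramp is exposed. A ramp has $k+1$ states and the paths are disjoint, so two cheap paths cannot use the same ramp.

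The number of cheap paths is thus at most the number of exposed tracks, which is the number of exit paths. There are also $2^k$ entry paths, so at least $2^k$ paths are not cheap. Together they contain at least $2^k(k+1)/2>n/(4r)$ states that are not main.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:growing}}

\begin{proof}
We use the randomized equality test from communication complexity~\cite{kn}. Let $r=k^2$, let $L_==\{xx\mid x\in\{0,1\}^k\}$, and let $L_{\neq}=\{0,1\}^{2k}\setminus L_=$. The language $\Up=L_=^r\cup L_{\neq}^r$ has a DFA with $O(r2^k)$ states.

For vectors $\pi_1,\dots,\pi_r\in\mathbb F_2^k$, the target $\tau_\pi$ accepts a word $x_1y_1\cdots x_ry_r\in\Up$ if $\langle\pi_t,x_t+y_t\rangle=0$ for all $t$. It is realized with at most $4kr+1$ states, by storing the position and one parity bit. Let $f$ accept exactly $L_=^r$. On each word, a fraction at most $2^{-r}$ of the targets differs from $f$.

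Suppose that $\cM'$ realizes $f$ with fewer than $2^k$ states. Let $t<r$, and let $u\in L_=^t$ and $u'\in L_{\neq}^t$ reach the same state. All words $ux$ with $x\in\{0,1\}^k$ have a run, so $ux$ and $uy$ reach the same state for some $x\neq y$. Then $uxx\in L_=^{t+1}$ and $u'yx\in L_{\neq}^{t+1}$ reach the same state. Starting from $t=0$, we obtain a word of $L_=^r$ and a word of $L_{\neq}^r$ that reach the same state, a contradiction. Hence $\opt(f)\geq2^k$, and Lemma~\ref{lem:adversary} applies with $R=2^r$.\qed
\end{proof}

\end{document}
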